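# Zero Physics Loss: Which Flows Can Normalized Gaussian Splatting Represent Exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized Gaussian splatting writes velocity and pressure as a convex combination with Gaussian weights. PINGS-X (Jo et al. 2025) trains this representation against the Navier–Stokes residual to super-resolve 4D flow MRI. We determine when that residual can vanish, allowing any finite number of Gaussians and arbitrary covariances. We prove three results. (i) With positive viscosity, in every dimension, an exact solution has constant velocity. (ii) For a fixed number of Gaussians with bounded values, the physics loss therefore has a positive floor away from constant flows, uniformly over all centers and covariances. (iii) Without viscosity, the exact steady planar solutions are precisely the shear flows and the multi-soliton flows of the elliptic sine-Gordon equation. The third result assumes no relation between vorticity and stream function: the representation itself forces the sine. We also give a four-jet Euler flow that 32 axes-aligned Gaussians reproduce exactly.

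## Introduction

A physics-informed model is trained to fit data and to satisfy a differential equation. As the weight on the equation grows, training favors the exact solutions that the model contains. These solutions are thus the prior that the physics term imposes at a fixed model size.

PINGS-X is explicit enough for this prior to be computed. Its prediction is a quotient of two Gaussian sums, and when the covariances agree it is a quotient of exponential sums. Many classical exact solutions of nonlinear equations have this form. Burgers' equation, one of the benchmarks of Jo et al., has nonconstant exact solutions with any number $N\ge2$ of Gaussians. This raises a question about the main application: *which incompressible flows are exactly normalized Gaussian splats?*

Our contributions are as follows.

- **A Liouville theorem for viscous flow.** A splat that solves the Navier–Stokes equations on any open set has constant velocity.
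- **A floor for the physics loss.** The obstruction persists when the Gaussians degenerate, and when the residual is tested at finitely many generic points.
- **A complete classification of steady planar inviscid flow.** Every exact solution other than a shear flow is a junction of an even number of jets, given by Hirota's sine-Gordon formula.

## Related work

**Expressiveness of Gaussian representations.** Jo et al. (2025) study statistical consistency of normalized splats. Approximation by unnormalized Gaussian sums is studied by Erb, Hangelbroek and Ron (2019), Daniels and Rigollet (2025), and Darrow (2026). These results concern a growing number of Gaussians and do not identify the exact solutions in a finite model.

**Rigidity of incompressible flows.** Koch et al. (2009) prove that bounded ancient Navier–Stokes solutions in the plane are spatially constant. The planar case of our Theorem 1 also follows from their theorem. The new cases are three or more space dimensions, as in 4D flow MRI.

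For steady planar Euler flow, Hamel and Nadirashvili (2019) show that a speed bounded above and away from zero forces a shear flow. Elgindi et al. (2024) show that non-radial analytic flows in bounded, simply connected analytic domains satisfy $\Delta\psi=\Phi(\psi)$ for some $\Phi$. Our flows may stagnate and obey no boundary condition, and we must determine $\Phi$.

**Solitons and integrability.** The solutions in our classification are due to Hirota (1972). Kaptsov (2023) uses such formulas to construct Euler flows. Liu and Wei (2018) classify the finite Morse index solutions once the sine-Gordon equation is given. The Painlevé test (Weiss, Tabor and Carnevale 1983; Clarkson et al. 1986) singles out integrable equations through the singularities of their *general* solution. We borrow its pole expansions, but have only *one* solution to apply them to.

**Summary and positioning.** Earlier work shows that sine-Gordon solitons give Euler flows that are rational in exponentials. To our knowledge, the converse proved here is new.

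## Preliminaries

### Governing equations

For velocity $\mathbf u(\mathbf x,t)$ and pressure $p(\mathbf x,t)$, with $\mathbf x\in\mathbb R^d$ and $\nu=1/Re$, the equations are

$$\partial_t\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla p-\nu\Delta\mathbf u=0,\qquad \nabla\cdot\mathbf u=0.\tag{1}$$

Let $\mathbf R$ collect the two left-hand sides. The physics loss at points $X_1,\dots,X_K$ is $L_{PDE}=K^{-1}\sum_k|\mathbf R(X_k)|^2$. The case $\nu=0$ is Euler flow. In the plane we write $\mathbf u=\nabla^\perp\psi=(-\psi_y,\psi_x)$, with vorticity $\omega=\Delta\psi$.

### Normalized Gaussian splatting

A *splat* is a function

$$\widehat{\mathbf v}(X)=\sum_{i=1}^Nw_i(X)\mathbf v_i,\qquad w_i=\frac{z_i}{\sum_jz_j},\qquad z_i=c_i\,e^{-\frac12(X-\mu_i)^\top\Sigma_i^{-1}(X-\mu_i)}.\tag{2}$$

PINGS-X has $c_i=1$ and diagonal $\Sigma_i$. We allow all opacities $c_i>0$ and all positive definite $\Sigma_i$, so every obstruction below applies to PINGS-X in particular.

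Each $z_i$ is a positive multiple of $e^{Q_i}$, where $Q_i$ is a real polynomial of degree at most two with $Q_i(0)=0$. Any such exponents define a splat, since multiplying all $z_i$ by one narrow Gaussian does not change (2). We call a splat *linear* if all $Q_i$ can be taken linear. A linear splat can be realized with isotropic Gaussians of a common width.

## Main results

All proofs are in the supplementary material (A).

### Viscous flow and its rigidity

**Motivation.** Differentiating (2) gives

$$\nabla\cdot\mathbf u=\sum_{i<j}w_iw_j\,(\mathbf u_i-\mathbf u_j)\cdot\nabla(Q_i-Q_j).$$

If the sums $Q_i+Q_j$ are distinct, incompressibility forces each term to vanish separately. On a grid, such as the one that initializes PINGS-X, many sums coincide and terms can cancel. Counting parameters therefore cannot settle the question.

**Our solution.** Viscosity eliminates the quadratic exponents. We then induct over the faces of the polytope spanned by the remaining exponents.

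**Theorem 1.** *Let $\nu>0$ and $d\ge1$. If a splat $(\mathbf u,p)$ satisfies (1) on a nonempty open subset of $\mathbb R^{d+1}$, then $\mathbf u$ is constant in space and time.*

Steady flows are included, as splats that do not depend on $t$.

### A floor for the physics loss

**Motivation.** Training need not stay in a compact set of parameters, and it sees only finitely many points. Either fact might seem to offer a way around Theorem 1.

**Our solution.** Degenerating splats converge locally to other splats, and generic points detect any nonzero residual.

**Corollary 1.** *Let $\Omega$ be the product of a bounded connected open set and a bounded time interval. Fix $N$ and $\nu,M,\delta>0$. There is $c>0$ such that every splat with at most $N$ Gaussians and $|\mathbf v_i|\le M$ satisfies*

$$\inf_{\mathbf b\in\mathbb R^d}\|\mathbf u-\mathbf b\|_{L^2(\Omega)}\ge\delta\quad\Longrightarrow\quad\int_\Omega|\mathbf R|^2\ge c.$$

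*The constant does not depend on the centers, covariances or opacities.*

**Corollary 2.** *Let $\nu>0$, and let $K$ exceed the number of parameters of the model. For almost every choice of $X_1,\dots,X_K$, every splat in the model with $L_{PDE}=0$ has constant velocity.*

### Inviscid flow and sine-Gordon solitons

**Motivation.** The proof of Theorem 1 relies on dissipation. Without it, every *shear flow* $\mathbf u=\phi(\mathbf e\cdot\mathbf x)\,\mathbf e^\perp$ is a steady solution. The question is whether a splat can have curved streamlines.

**Our solution.** Fix angles $\theta_1<\dots<\theta_J<\theta_1+\pi$ and real amplitudes $\alpha_j$. For $S\subseteq\{1,\dots,J\}$, put

$$e_S=\prod_{\substack{i<j\\ i,j\in S}}\tan^2\frac{\theta_i-\theta_j}{2}\ \prod_{j\in S}\alpha_je^{x\cos\theta_j+y\sin\theta_j},$$

and define

$$E=\sum_{|S|\text{ even}}e_S,\qquad O=\sum_{|S|\text{ odd}}e_S,\qquad\Psi=4\arctan(O/E).\tag{3}$$

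Hirota's theorem states that $\Delta\Psi=\sin\Psi$ wherever $E\ne0$ (Hirota 1972; Liu and Wei 2018, §§2–3).

**Theorem 2.** *A splat $\mathbf u:\mathbb R^2\to\mathbb R^2$ solves the steady Euler equations on a nonempty open set, with some pressure, if and only if*

1. *it is a shear flow, or*
2. *$\mathbf u(\mathbf x)=\gamma\,(\nabla^\perp\Psi)(k\mathbf x)$, where $\gamma\ne0$, $k>0$, $J\ge2$ and all $\alpha_j>0$.*

*Every field of the second kind is, together with its pressure, a splat of at most $6^J$ isotropic Gaussians of a common width.*

**Remark.** Flows of the second kind have $2J$ straight jets at infinity, so no three-jet junction is exact. Rotating or resizing individual Gaussians yields no additional curved solution. The theorem also applies to any equation $\Delta\psi=\Phi(\psi)$. If a single solution that is not one-dimensional has a splat as its gradient, then $\Phi$ is a sine on the range of that solution. This excludes the Allen–Cahn equation, and also the integrable sinh-Gordon and Tzitzéica equations.

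## Examples and discussions

### An exact flow in the PINGS-X model

Taking $J=2$, $(\theta_1,\theta_2)=(0,\pi/2)$, $\alpha_j=k=1$ and $\gamma=1/2$ gives two colliding jets:

$$(u_1,u_2,p)=\frac{(\sinh x,\,-\sinh y,\,1)}{1+\cosh x\cosh y}.\tag{4}$$

Multiply the numerator and denominator by $16\cosh(x/2)\cosh(y/2)$. The denominator becomes a sum of $e^{\mathbf m\cdot\mathbf x}$ over $\mathbf m\in\{\pm\frac12,\pm\frac32\}^2$. Its coefficient is 5 at the four inner points and 1 elsewhere. Hence (4) is the following splat, with centers $\mathbf m\ln5$, covariance $(\ln5)I$ and all $c_i=1$.

| Position of $\mathbf m$ | Points | Copies of each | Value $\mathbf v_i$ |
|---|---|---|---|
| Inner | 4 | 1 | $\frac15(\operatorname{sgn}m_1,-\operatorname{sgn}m_2,4)$ |
| Edge | 8 | 1 | $(\operatorname{sgn}m_1,-\operatorname{sgn}m_2,0)$ |
| Corner | 4 | 5 | $(\operatorname{sgn}m_1,-\operatorname{sgn}m_2,0)$ |

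These 32 Gaussians have zero Euler loss, and their Navier–Stokes loss is $O(Re^{-2})$.

### Ablation of the hypotheses

Example (4) shows that Theorem 1 needs viscosity. The other hypotheses of Theorem 1 and Corollary 1 listed below are needed too.

| Hypothesis removed | Counterexample |
|---|---|
| Incompressibility | The Cole–Hopf solutions $u=-2\nu\,\partial_x\log\sum_ic_ie^{a_ix+\nu a_i^2t}$ of Burgers' equation are splats. |
| Convex combination | The suction profile $\mathbf u=(1-e^{-y/\nu},-1)$ is a quotient of Gaussian sums and solves (1). |
| Pressure is a splat | Any splat $\mathbf u(t)$ solves (1) with $p=-\mathbf u'(t)\cdot\mathbf x$. |
| Bound $M$ on the values | The two-Gaussian splat $(M\tanh(y/M),0)$ tends to Couette flow, with residual tending to zero. |

## Conclusion

At a fixed model size, the only viscous flows that normalized Gaussian splatting represents exactly are uniform. In steady planar inviscid flow, the same representation selects a single integrable equation and contains its multi-soliton solutions. These results describe what the physics term favors when it is enforced strictly.

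# Supplementary Material

## A. Proofs of main theoretical results

Besides Hirota's theorem and standard complex analysis and geometry, we use three published results.

- **Ax (1971).** Let a field of characteristic zero carry a derivation $D$ with constants $C$. Suppose $Dy_k=y_kDx_k$ and $y_k\ne0$ for $1\le k\le r$, and that the $x_k$ are $\mathbb Q$-linearly independent modulo $C$. Then $C(x_1,y_1,\dots,x_r,y_r)$ has transcendence degree at least $r+1$ over $C$.
- **Lüroth–Gordan** (Schinzel 2000, Ch. 1). A field of transcendence degree one between $\mathbb C$ and $\mathbb C(y_1,\dots,y_r)$ has the form $\mathbb C(h)$.
- **Modica (1985).** If $W\ge0$ is smooth, every bounded entire solution of $\Delta\psi=W'(\psi)$ satisfies $|\nabla\psi|^2\le2W(\psi)$.

### A.1 Formal expansion of a splat

Splats are real analytic, so a polynomial differential equation that holds on an open set holds everywhere. Linear splats satisfy $|\partial^\beta w_i|\le C_\beta w_i$, so all their derivatives are bounded.

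Consider real polynomials $Q$ of degree at most two with $Q(0)=0$. The functions $e^Q$ are linearly independent over the complex polynomials, because one term of any finite sum dominates on a generic ray.

Order these $Q$ lexicographically by their coefficients, taking the quadratic coefficients first. Divide the numerator and denominator of (2) by $e^{\min Q_i}$, and invert the denominator by a geometric series. This gives

$$\mathbf u=\sum_{Q\ge0}\mathbf b_Qe^Q,\qquad p=\sum_{Q\ge0}p_Qe^Q,$$

with constant real coefficients. These are Hahn series, that is, formal series whose set of exponents is well ordered. Hahn series with polynomial coefficients form a differential ring containing the finite sums. Our equations therefore hold coefficient by coefficient.

The terms with linear $Q$ are the expansion of the *leading sub-splat*, the linear splat formed by the Gaussians whose quadratic part is smallest. Among series with $Q\ge0$, those with only nonlinear exponents form a differential ideal. The leading sub-splat thus satisfies the same equations.

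### A.2 Proof of Theorem 1

**Reduction to linear splats.** The coefficient of $e^Q$ in the momentum equation is

$$\mathbf b_Q\big(\partial_tQ-\nu|\nabla Q|^2-\nu\Delta Q\big)+p_Q\nabla Q+\sum_{Q'+Q''=Q}(\mathbf b_{Q'}\cdot\nabla Q'')\,\mathbf b_{Q''}=0.$$

Only $|\nabla Q|^2$ can have degree two in $(\mathbf x,t)$. Hence $\nabla Q$ is constant whenever $\mathbf b_Q\ne0$. For such $Q$, every term except $\mathbf b_Q\partial_tQ$ is then constant, so $Q$ is linear. Thus $\mathbf u$ is the velocity of the leading sub-splat.

We may therefore assume $z_i=c_ie^{\xi_i\cdot X}$ with distinct $\xi_i\in\mathbb R^{d+1}$. We induct on the dimension of $\Pi=\operatorname{conv}\{\xi_i\}$. Dimension zero is trivial.

**Dimension one.** Here $\mathbf u=\mathbf U(\sigma)$ and $p=P(\sigma)$, with $\sigma=\mathbf a\cdot\mathbf x+bt$. Incompressibility makes $\beta=b+\mathbf a\cdot\mathbf U$ constant, and

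$$\beta\mathbf U'+\mathbf aP'=\nu|\mathbf a|^2\mathbf U''.$$

If $\mathbf a=0$, then $\beta=b\ne0$ and $\mathbf U'=0$. Otherwise, taking the inner product with $\mathbf a$ gives $P'=0$. Then $\mathbf U'=\mathbf Ce^{\beta\sigma/(\nu|\mathbf a|^2)}$, and $\mathbf C=0$ because $\mathbf U$ is bounded on $\mathbb R$.

**Dimension at least two.** Translate the solution along the outer normal of a facet of $\Pi$. The translates converge locally, with all derivatives, to the splat formed by the $\xi_i$ in that facet. By induction its velocity is constant, so the values $\mathbf u_i$ agree on the facet.

The relative boundary of $\Pi$ is connected, so all boundary values agree. After a Galilean transformation they are zero.

Let $V$ be the span of the differences $\xi_i-\xi_j$. The solution is invariant along $V^\perp$. If $\xi_i$ lies in the relative interior of $\Pi$, then $w_i$ decays exponentially on $V$. Hence so do $\mathbf u$ and its derivatives. The local energy identity is

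$$\partial_t\tfrac12|\mathbf u|^2+\nabla\cdot\Big[(\tfrac12|\mathbf u|^2+p)\mathbf u-\tfrac\nu2\nabla|\mathbf u|^2\Big]=-\nu|\nabla\mathbf u|^2.$$

By the invariance, the left side is the divergence within $V$ of an exponentially decaying field. Integrating over $V$ gives $\nabla\mathbf u=0$. Then $\nabla p=-\mathbf u'(t)$, and $\mathbf u'=0$ because $p$ is bounded. ∎

### A.3 Proofs of Corollaries 1 and 2

**Corollary 1.** Take a sequence of admissible splats with $\mathbf R\to0$ in $L^2(\Omega)$. It suffices to find a subsequence whose velocities converge to a constant in $L^2(\Omega)$.

Write $z_i=e^{P_i}$ with quadratic polynomials $P_i$. Pass to a subsequence along which the values converge and each difference $P_i-P_j$ either converges, or has norm tending to infinity and a limiting direction $D_{ij}\ne0$.

Near a point where no $D_{ij}$ vanishes, one class of indices with convergent differences dominates. All other weights tend to zero with their derivatives. The local limit is a splat solving (1), so its velocity is constant by Theorem 1. There are finitely many classes. Hence $(\mathbf u,p)$ converges boundedly and almost everywhere to some $(\mathbf u_\infty,p_\infty)$, where $\mathbf u_\infty$ takes finitely many values.

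Test the momentum residual against $\chi^2\mathbf u$, with $\chi\in C_c^\infty(\Omega)$. Since $\mathbf u$ and $p$ are uniformly bounded,

$$\nu\|\chi\nabla\mathbf u\|_2^2\le C+C\|\chi\nabla\mathbf u\|_2.$$

So $\mathbf u_\infty(\cdot,t)$ is locally $H^1$ for almost every $t$. Having finitely many values, it depends only on $t$.

Using $(\mathbf u\cdot\nabla)\mathbf u=\nabla\cdot(\mathbf u\otimes\mathbf u)-\mathbf u\,\nabla\cdot\mathbf u$, we pass to the limit and get $\partial_t\mathbf u_\infty=-\nabla p_\infty$ in distributions. Averaging against a spatial test function shows that $\mathbf u_\infty$ is Lipschitz in $t$. It is therefore constant. ∎

**Corollary 2.** We use a dimension count of the kind in Sontag (2002). Let $P$ be the number of parameters, and consider the open set of parameters with nonconstant velocity. For each of them, Theorem 1 shows that the zero set of $\mathbf R$ has dimension at most $d$.

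The analytic set of such parameters together with $K$ zeros of $\mathbf R$ has dimension at most $P+Kd<K(d+1)$. Its projection to $(X_1,\dots,X_K)$ has measure zero. ∎

### A.4 Proof of Theorem 2: a rational first integral

In A.4–A.8, $\mathbf u$ is a splat with $\nabla\cdot\mathbf u=0$ and $\mathbf u\cdot\nabla\omega=0$ that is **not** a shear flow. The plan is as follows.

- In A.4 we show that $d\psi=\rho(h)\,dh$, with $\rho$ rational and $h$ a quotient of exponential sums.
- In A.5 we reduce to the two cases $\psi=h$ and $\psi=\gamma\log h$.
- In A.6 we exclude the first case.
- In A.7 and A.8 we solve the second.

**The splat is linear.** Incompressibility gives $\mathbf b_Q\cdot\nabla Q\equiv0$. Each nonconstant term of the expansion therefore has $Q=q(\mathbf e_Q\cdot\mathbf x)$ and $\mathbf b_Q=\beta_Q\mathbf e_Q^\perp$, for a unit vector $\mathbf e_Q$. The degree-two part of the coefficients of $\mathbf u\cdot\nabla\omega=0$ reads

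$$\mathbf u\cdot\sum_Q\beta_Q\,(q'')^2(\mathbf e_Q\cdot\mathbf x)^2\,\mathbf e_Q\,e^Q=0.$$

Let $\mathbf W_x$ and $\mathbf W_y$ be the series multiplying $x^2$ and $y^2$ in this sum. Then $\mathbf u\cdot\mathbf W_x=\mathbf u\cdot\mathbf W_y=0$.

Suppose a nonlinear $Q$ occurs. Choose coordinates so that the least one has $\mathbf e_Q=(0,1)$. The leading coefficient of $\mathbf W_y$ is then vertical. If $\mathbf W_x\ne0$, its leading coefficient is not vertical, and the leading coefficient of $\mathbf u$ is orthogonal to both. This is impossible.

So $\mathbf W_x=0$, and $\mathbf W_y$ is nonzero and vertical. This gives $u_2=0$, a shear flow. Hence no nonlinear $Q$ occurs, and $\mathbf u$ is a linear splat.

**The first integrals have one generator.** Let $\mathbf a_1,\dots,\mathbf a_r\in\mathbb R^2$ be a $\mathbb Z$-basis of the group generated by the frequencies $\xi_i$. Put $y_k=e^{\mathbf a_k\cdot\mathbf x}$ and $\mathcal K=\mathbb C(y_1,\dots,y_r)$. By A.1, the field $\mathcal K(x,y)$ has transcendence degree $r+2$ over $\mathbb C$.

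Apply Ax's theorem to this field with $D=\mathbf u\cdot\nabla$ and $x_k=\mathbf a_k\cdot\mathbf x$. The independence hypothesis holds, since $\mathbf u\cdot\mathbf a\equiv0$ with $\mathbf a\ne0$ would give a shear flow. The constants of $D$ therefore have transcendence degree at most one over $\mathbb C$.

They include $\omega$, which is nonconstant, since otherwise $\mathbf u$ would be bounded and harmonic. By Lüroth–Gordan, $\mathcal K\cap\ker D=\mathbb C(h)$ for some $h$.

Now $\nabla\psi=\rho\nabla h$ with $\rho\in\mathcal K$, and taking the curl gives $D\rho=0$. Thus $\rho$ and $\omega$ are rational functions of $h$, and

$$\nabla\cdot\big(\rho(h)\nabla h\big)=F(h)\tag{5}$$

with $F$ nonconstant. Regard $\eta=\rho(h)\,dh$ as a form on the Riemann sphere. We are free to change $h$ by a Möbius transformation. Write $h=f/g$ with coprime Laurent polynomials in the $y_k$.

**Complex coordinates.** We now allow $\mathbf x\in\mathbb C^2$, with the bilinear dot product. Put $x_\pm=x\pm iy$, so that $\Delta=4\partial_+\partial_-$. The *null* curves, on which $dx^2+dy^2=0$, are the lines $x_\pm=\text{const}$. An *exponential sum* always has real frequencies.

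For $\tau\in\mathbb T=(\mathbb C^*)^r$, let $f^\tau$ be the result of substituting $\tau_ky_k$ for $y_k$. This substitution commutes with differentiation, so $h^\tau$ also solves (5).

**Lemma 1.** *(a) A nonzero exponential sum does not vanish identically on a null line or a complex circle. (b) If $f,g$ are coprime, then for almost every $\tau$ the functions $f^\tau,g^\tau$ share no zero curve.*

*Proof.* (a) Up to exchanging $x_\pm$, the curve is $x_+=c_++\zeta$, $x_-=c_-+c/\zeta$. Distinct real frequencies give distinct coefficients of $\zeta$ in the exponent. One term therefore dominates as $\zeta\to\infty$ along a generic ray.

(b) The variety $B=\{f=g=0\}\subset\mathbb T$ has dimension at most $r-2$. The common zeros of $f^\tau,g^\tau$ form the fiber over $\tau$ of the map

$$B\times\mathbb C^2\to\mathbb T,\qquad(b,\mathbf x)\mapsto(b_ke^{-\mathbf a_k\cdot\mathbf x})_k.$$

By Sard's theorem on each smooth stratum, almost every fiber is countable. ∎

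### A.5 Proof of Theorem 2: the two possible forms of η

Near a common zero of $f$ and $g$, the function $h$ varies so fast that the right side of (5) is negligible. This determines $\eta$. We use the following identity for a rational map $R$ of local degree $e$ at $\zeta$:

$$1+\operatorname{ord}_\zeta R^*\eta=e\,\big(1+\operatorname{ord}_{R(\zeta)}\eta\big).\tag{6}$$

**Lemma 2.** *Let $f_\epsilon,g_\epsilon$ be holomorphic in $(\epsilon,\mathbf x)$ near $(0,\mathbf x_0)$. Assume:*

1. *$f_0,g_0\not\equiv0$ vanish on a common non-null curve through $\mathbf x_0$;*
2. *$f_\epsilon,g_\epsilon$ share no zero curve, for a sequence $\epsilon\to0$;*
3. *for $\epsilon\ne0$, the quotient $f_\epsilon/g_\epsilon$ solves (5) with $F$ replaced by $\epsilon^jF$, where $j\ge0$.*

*Then $\eta=dh$ after a Möbius change of $h$.*

*Proof.* Move to a generic point of the curve. There it is the only branch of $f_0g_0=0$. After exchanging the axes if necessary, it is a graph $y=\phi(x)$ with $1+\phi'^2\ne0$.

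Apply Weierstrass preparation in $y$. Near a generic $x$, the discriminant of the squarefree part of $f_\epsilon g_\epsilon$ is a power of $\epsilon$ times a unit. The roots are therefore holomorphic in $x$ and a root of $\epsilon$, and

$$\frac{f_\epsilon}{g_\epsilon}=\text{unit}\cdot\frac{\prod_i(y-a_i)}{\prod_l(y-b_l)}.$$

All roots equal $\phi(x)$ at $\epsilon=0$. Each nonzero difference of roots is a positive rational power of $\epsilon$ times a unit. By assumption 2, no $a_i$ coincides with any $b_l$.

For a root $c$ and a rational $k>0$, substitute $y=c+\epsilon^k\zeta$. The quotient becomes $\epsilon^{m_c(k)}(R(x,\zeta)+o(1))$, where $R\not\equiv0$ is rational in $\zeta$ and

$$m_c(k)=\sum_i\min\{k,\operatorname{ord}_\epsilon(a_i-c)\}-\sum_l\min\{k,\operatorname{ord}_\epsilon(b_l-c)\}.$$

The order of $R$ at $\zeta=0$ equals the right derivative of $m_c$ at $k$.

As $k\to\infty$, we have $m_{a_1}\to+\infty$ and $m_{b_1}\to-\infty$. These two functions agree at $k_0=\operatorname{ord}_\epsilon(a_1-b_1)>0$. One of them therefore has a largest zero $k\ge k_0$. This zero is rational and the right derivative there is nonzero. With this choice of $c$ and $k$, the quotient converges to a function $R$ that is nonconstant in $\zeta$.

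Multiply the equation by $\epsilon^{2k}$ and let $\epsilon\to0$. We obtain $(1+\phi'^2)\,\partial_\zeta(\rho(R)R_\zeta)=0$. So $R^*\eta=C\,d\zeta$ for fixed generic $x$, with $C\ne0$. The left side of (6) is then $\pm1$ everywhere. Thus $R$ is unramified, and hence a Möbius transformation. ∎

The *joint Newton polygon* of two germs at the origin is the convex hull of the exponents occurring in their Taylor series in $x_\pm$, plus the positive quadrant.

**Lemma 3.** *After a Möbius change of $h$, one of the following holds.*

- **(I)** $\eta=dh$.
- **(II)** *$\eta=\gamma\,dh/h$, and (5) has a solution $\tilde f/\tilde g$, where $\tilde f,\tilde g$ are exponential sums with an isolated common zero at the origin. Some compact edge of their joint Newton polygon has one endpoint occurring only in $\tilde f$ and the other only in $\tilde g$.*

*Proof.* We first find a common zero, possibly at infinity, as in Bernstein (1975).

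After a generic Möbius change, $f$ and $g$ have the same support $\mathcal A\subset\mathbb Z^r$. Its affine dimension is at least two. Otherwise $h$ would depend on one linear form, and $\mathbf u$ would be a shear flow.

The closure of $\{[\tau^m]_{m\in\mathcal A}:\tau\in\mathbb T\}$ in projective space thus has dimension at least two. It meets the intersection of the two hyperplanes defined by $f$ and $g$. Every point of this closure is the limit, as $\epsilon\to0$, along an arc $(\tau_k\epsilon^{n_k})_k$ with integers $n_k$ (Gelfand, Kapranov and Zelevinsky 1994, Ch. 5).

Choose such an arc for an intersection point, and perturb it to $\tau(\epsilon)_k=\tau_k\epsilon^{n_k}e^{\epsilon\sigma_k}$. For almost every $\sigma\in\mathbb C^r$, Lemma 1(b) applies to all of $\tau(1),\tau(1/2),\tau(1/3),\dots$.

Divide $f^{\tau(\epsilon)}$ and $g^{\tau(\epsilon)}$ by their common lowest power of $\epsilon$. They converge to nonzero exponential sums $\tilde f,\tilde g$ that vanish at the origin. If these share a curve through the origin, Lemmas 1(a) and 2 give (I). Otherwise the common zero is isolated, and $\tilde f/\tilde g$ is a nonconstant solution of (5).

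By Lemma 1(a), the joint Newton polygon meets both axes. It does not contain the origin, so it has a compact edge, with primitive normal $(a,b)$ and $a,b>0$. Let $f_*,g_*$ be the parts of $\tilde f,\tilde g$ on this edge. After a generic Möbius change, both contain both endpoints. Each is then a monomial times a nonempty product of binomials $x_+^b-cx_-^a$ with $c\ne0$.

Rescale $(x_+,x_-)$ to $(\epsilon^ax_+,\epsilon^bx_-)$. After division by a power of $\epsilon$, the pair $\tilde f,\tilde g$ tends to $f_*,g_*$, and $F$ becomes $\epsilon^{a+b}F$. If $f_*$ and $g_*$ share a binomial, Lemma 2 gives (I).

Otherwise $f_*/g_*=R(\zeta)$ is a nonconstant rational function of $\zeta=x_+^b/x_-^a$. The limit of (5) is $\partial_\zeta(\zeta\rho(R)R')=0$, so $R^*\eta=C\,d\zeta/\zeta$. By (6), $\eta$ has no zeros and only simple poles, and $R$ reaches those poles only at $0$ and $\infty$. A form on the sphere has degree $-2$, so there are exactly two poles.

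Move the poles to $0$ and $\infty$. Then $\eta=\gamma\,dh/h$, and $R$ is a nonconstant monomial. The new $f_*,g_*$ still share no binomial, so they are distinct monomials. These must be the two endpoints of the edge, which is (II). ∎

### A.6 Proof of Theorem 2: case (I) does not occur

In this case $\nabla h=\nabla\psi$ and $\Delta h=F(h)$.

**$F$ is a polynomial.** Suppose $F$ has a pole at $\alpha\in\mathbb C$. Since $\Delta h$ is regular wherever $h$ is, $f-\alpha g$ can vanish in $\mathbb T$ only where $g$ does. By coprimality it is a monomial. Then $1/(h-\alpha)$ is a nonconstant exponential sum, so $h\to\alpha$ along some real ray. This contradicts the boundedness of $\omega=F(h)$.

**The poles of $h$.** Call an irreducible factor of $g$ a *ridge factor* if its frequencies lie on a line.

Suppose all factors are ridge factors with one direction, or that there are none. In suitable coordinates, $h$ is then a finite sum $\sum_\lambda e^{\lambda x}h_\lambda(y)$. Since $h_x$ is bounded on $\mathbb R^2$, it vanishes, and $\mathbf u$ is a shear flow.

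So $g$ has a non-ridge factor, or has only ridge factors with at least two directions. Replace $h$ by $h^\tau$ for generic $\tau$. By Lemma 1, every zero curve of $g$ is then a non-null pole curve of $h$.

A pole of order $m$ requires $m+2=m\deg F$. After an affine change of $h$, only two equations remain:

$$\Delta h=2h^3+Ah+B\quad(m=1),\qquad\Delta h=6h^2+A\quad(m=2).$$

**Expansion at a pole curve.** Near a generic point of the curve, use complex arclength $s$ and normal distance $n$. With curvature $\kappa(s)$, the metric is $dn^2+(1+\kappa n)^2ds^2$.

Write $\equiv$ for equality up to a polynomial in $\kappa$ and its derivatives whose terms have degree at least three. On the expansions below,

$$\Delta\equiv\partial_n^2+\partial_s^2+(\kappa-\kappa^2n)\partial_n-2\kappa n\,\partial_s^2-\kappa'n\,\partial_s.$$

For $m=1$, orient $n$ so that $h=n^{-1}+\sum_{j\ge0}h_j(s)n^j$. The orders $n^{-2},n^{-1},n^0$ give

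$$h_0=-\frac\kappa6,\qquad h_1=\frac{5\kappa^2}{36}-\frac A6,\qquad h_2\equiv-\frac{\kappa''}{24}-\frac{A\kappa}{12}-\frac B4.$$

At order $n$ the coefficient $h_3$ cancels, leaving

$$2\kappa h_2-\kappa^2h_1+h_1''-2\kappa h_0''-\kappa'h_0'\equiv12h_0h_2+6h_1^2+6h_0^2h_1+Ah_1.$$

Substitution gives

$$\tfrac49(\kappa\kappa''+\kappa'^2)-B\kappa\equiv0.\tag{7}$$

For $m=2$, write $h=n^{-2}+\sum_{j\ge-1}h_j(s)n^j$. The orders $n^{-3},\dots,n^1$ give

$$h_{-1}=-\frac\kappa5,\qquad h_0=\frac{49\kappa^2}{300},\qquad h_1\equiv-\frac{\kappa''}{60},$$

$$h_2\equiv-\frac A{10}+\frac{201\kappa\kappa''+158\kappa'^2}{3000},\qquad h_3\equiv-\frac{11A\kappa}{150}-\frac{\kappa''''}{360}.$$

At order $n^2$ the coefficient $h_4$ cancels, leaving

$$3\kappa h_3-2\kappa^2h_2+h_2''-2\kappa h_1''-\kappa'h_1'\equiv12h_{-1}h_3+12h_0h_2+6h_1^2.$$

Substitution gives

$$\tfrac{32}{375}\big(\kappa\kappa''''+3\kappa'\kappa'''+2\kappa''^2\big)\equiv0.\tag{8}$$

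In both computations the terms $A\kappa^2$ cancel.

**There is no non-ridge factor.** Let $Y$ be one, and choose an edge of the convex hull of its frequencies. After a rotation and multiplication by a monomial,

$$Y=Y_0(y)+\sum_le^{-\lambda_lx}Y_l(y),\qquad\lambda_l>0.$$

Here $Y_0$ has at least two terms, so it has a zero $y_0$ by Hadamard's theorem. Frequency polygons add under multiplication, so $Y$ does not divide $Y_0$. By Lemma 1(b) and the generic choice of $\tau$, we have $Y(x,y_0)\not\equiv0$.

Apply Weierstrass preparation at $y=y_0$, treating $t_l=e^{-\lambda_lx}$ as small parameters. The nearby zeros of $Y$ solve

$$(y-y_0)^\mu+\sum_{j=1}^\mu W_j\,(y-y_0)^{\mu-j}=0,$$

where the $W_j$ vanish at $t=0$ and $W_\mu\not\equiv0$ as a function of $x$.

A holomorphic function of the $t_l$ is either identically zero in $x$ or asymptotic to a single exponential as $\operatorname{Re}x\to\infty$. Applied to the subdiscriminants, this shows that the number of distinct roots is constant in a right half-plane. The roots are therefore holomorphic there.

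Write $W_j\sim C_je^{-\beta_jx}$ for the nonzero coefficients, and put $\lambda=\min_j\beta_j/j>0$. The monic polynomial satisfied by $e^{\lambda x}(y-y_0)$ converges to one with a nonzero root. So some pole curve satisfies $y-y_0\sim Ce^{-\lambda x}$ with $C\ne0$.

By Cauchy's estimates, along this curve $\kappa\ne0$, $\kappa\to0$ and $\kappa^{(j)}\sim(-\lambda)^j\kappa$. Equation (7) gives $B=0$ and then $\frac89\lambda^2\kappa^2=o(\kappa^2)$. Equation (8) gives $6\lambda^4\kappa^2=o(\kappa^2)$. Both are impossible.

**Ridge factors cannot cross.** Two ridge factors with different directions have intersecting zero lines. Move an intersection point to the origin. Let $n_1=0,\dots,n_\beta=0$ be all the pole lines through it, where $\beta\ge2$ and the $n_i$ are real linear forms of unit norm. Use the expansions above with $\kappa=0$, together with Hartogs' theorem.

If $m=2$, then $h-\sum n_i^{-2}$ is holomorphic at the origin. The leading part of the equation is $\sum n_i^{-4}=(\sum n_i^{-2})^2$, which fails at real points.

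If $m=1$, then both $h-\sum n_i^{-1}$ and $h^2-\sum n_i^{-2}$ are holomorphic. With $t_i=1/n_i$, comparing leading parts and using the equation gives

$$\Big(\sum t_i\Big)^2=\sum t_i^2,\qquad\Big(\sum t_i\Big)^3=\sum t_i^3.$$

This contradicts $|\sum t_i^3|<(\sum t_i^2)^{3/2}$, which holds for two or more nonzero real numbers. Case (I) is excluded.

### A.7 Proof of Theorem 2: the nonlinearity in case (II)

In this subsection, write $h=f/g$ for the solution $\tilde f/\tilde g$ from Lemma 3. It satisfies $\Delta\log h=G(h)$, where $G=F/\gamma$.

For each $\alpha\in\mathbb C^*$, the curve $f=\alpha g$ passes through the origin. At its nearby points, $h$ is holomorphic and equal to $\alpha$. So $G$ has no pole in $\mathbb C^*$, and $G=\sum A_jh^j$ is a Laurent polynomial.

Along a branch of $g=0$ through the origin with multiplicity $m$, we have $\Delta\log h\sim m/n^2$. The top degree of $G$ is therefore $2/m$. In particular, all these branches have the same multiplicity $m\in\{1,2\}$.

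Suppose $m=1$, and scale $h$ so that $A_2=1$. With a suitable orientation,

$$\log h=-\log n+\phi_1n+\phi_2n^2+\cdots.$$

Order $n^{-1}$ gives $\phi_1=-(\kappa+A_1)/2$. At order $n^0$ the coefficient $\phi_2$ cancels, leaving $\kappa^2+\kappa\phi_1=2\phi_1^2+A_1\phi_1+A_0$. That is,

$$A_1\kappa+A_0=0.\tag{9}$$

If $m=2$, the same computation applied to $\sqrt h$ gives $A_0=0$.

We claim that $A_1=0$ when $m=1$. Otherwise, by (9), every branch has constant curvature. By Lemma 1(a) it is a non-null line, and so $A_0=0$.

Multiply $f$ and $g$ by a common unit so that $g=n_1\cdots n_\beta$ near the origin, with distinct linear factors satisfying $\nabla n_i\cdot\nabla n_i=1$. This preserves the edge property in (II). The equation becomes

$$\Big(h+\frac{A_1}2\Big)^2-\sum_in_i^{-2}=\Delta\log f+\frac{A_1^2}4-\sum_{j<0}A_jh^j.$$

The left side is holomorphic off $g=0$, and the right side is holomorphic off $f=0$. By Hartogs' theorem, both equal a function $H$ that is holomorphic at the origin. With $f_1=f+A_1g/2$, this says

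$$f_1^2=g^2\sum_in_i^{-2}+g^2H.$$

The first term on the right is a homogeneous polynomial of degree $2\beta-2$ that is divisible by no $n_i$. It must equal $P^2$, where $P$ is the lowest homogeneous part of $f_1$.

Hence $g^2$ divides $(f_1-P)(f_1+P)$. No $n_i$ divides $f_1+P$, whose lowest part is $2P$. So $g^2$ divides $f_1-P$, and

$$f=P-\tfrac12A_1g+O(|\mathbf x|^{2\beta}).$$

Here $P$ has degree $\beta-1$ and $g$ has degree $\beta$. Every monomial of $g$ therefore occurs in $f$, contrary to (II). This proves the claim, and (9) then gives $A_0=0$.

Thus $G$ has one positive power and no constant term. The same argument for $1/h$ shows that it has one negative power:

$$F(h)=Ah^j+Bh^{-l},\qquad j,l\in\{1,2\},\quad AB\ne0.\tag{10}$$

### A.8 Proof of Theorem 2: the real solutions

**The equation is sine-Gordon.** Return to the original flow on $\mathbb R^2$, where $h=Ce^{\psi/\gamma}$. By (10), after renaming constants,

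$$\Delta\psi=\Phi(\psi),\qquad\Phi(\psi)=Ae^{j\psi/\gamma}+Be^{-l\psi/\gamma}.$$

Since $\Phi$ is real on an interval, its two exponents form a set invariant under conjugation. Either $\gamma,A,B$ are real, or $j=l$, $\gamma$ is imaginary and $\Phi$ is a sinusoid.

Choose a direction $\mathbf e$ in which one frequency $\xi_1$ of the splat strictly dominates. Let $\mathcal S$ be the additive semigroup generated by the nonzero differences $\xi_i-\xi_1$. Every $\mathbf a\in\mathcal S$ has $\mathbf a\cdot\mathbf e<0$, and only finitely many have $\mathbf a\cdot\mathbf e$ above any given bound.

Far out in a cone around $\mathbf e$, the geometric series for $\mathbf u$ converges. Each of its terms is divergence free, so

$$\psi=\ell+\sum_{\mathbf a\in\mathcal S}\psi_{\mathbf a}e^{\mathbf a\cdot\mathbf x}$$

with $\ell$ affine. Along rays in the cone $\Delta\psi\to0$, whereas $\Phi$ does not tend to zero at $\pm\infty$. So $\ell$ is a constant, which we take to be zero, and $\Phi(0)=0$. A nonzero term with largest $\mathbf a\cdot\mathbf e$ gives $\Phi'(0)=|\mathbf a|^2>0$.

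If $\gamma$ is real, then $AB<0$, so $\Phi'\ge\delta>0$ on $\mathbb R$. Each component of $\mathbf u$ is a bounded solution of $\Delta u_i=\Phi'(\psi)u_i$. It vanishes by the maximum principle, a contradiction.

So $\Phi$ is a sinusoid. After scaling $\psi$ and $\mathbf x$, we have $\Delta\psi=\sin\psi$.

**The solution is Hirota's.** Order the coefficients by decreasing $\mathbf a\cdot\mathbf e$. The equation expresses $(|\mathbf a|^2-1)\psi_{\mathbf a}$ in terms of strictly earlier coefficients. So $\psi$ is determined by its coefficients at the finitely many unit vectors in $\mathcal S$. These lie in an open half-plane, with angles $\theta_1<\dots<\theta_J<\theta_1+\pi$.

With these angles, $\Psi$ in (3) also has an expansion over $\mathcal S$. Its coefficient at the $j$th unit vector is $4\alpha_j$ plus a polynomial in the amplitudes of strictly earlier unit vectors. We can therefore choose real $\alpha_j$ recursively so that $\psi=\Psi$ far out in the cone. Discard the indices with $\alpha_j=0$. By analyticity,

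$$E\sin(\psi/4)=O\cos(\psi/4)\quad\text{on }\mathbb R^2.\tag{11}$$

We have $J\ge2$, because $\mathbf u$ is not a shear flow.

**The amplitudes are positive.** By (11), $\psi\in4\pi\mathbb Z$ forces $O=0$. On almost every line through the origin, the real exponential sum $O$ has fewer than $2^J$ zeros. Hence $\psi$ is bounded.

Modica's inequality with $W=1-\cos\psi$ gives $|\nabla\psi|\le2|\sin(\psi/2)|$. By Grönwall's inequality, the nonconstant function $\psi$ never meets $2\pi\mathbb Z$. It tends to zero in the cone. After changing the sign of $\psi$ and of all $\alpha_j$ if necessary, we have $0<\psi<2\pi$. Then (11) gives $EO\ge0$ everywhere.

Along the ray with angle $\theta_j-\pi/2$, the dominant terms of (3) are those with $S=\{1,\dots,j-1\}$ and $S=\{1,\dots,j\}$. One belongs to $E$ and the other to $O$, and their product has the sign of $\alpha_j$. Thus every $\alpha_j>0$, which proves necessity.

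### A.9 Proof of Theorem 2: the converse

Shear flows solve the Euler equations with constant pressure. For the second family, we may take $\gamma=k=1$ by scaling. Hirota's theorem shows that $\mathbf u=\nabla^\perp\Psi$ solves them with $p=1-\cos\Psi-\frac12|\mathbf u|^2$. Explicitly,

$$\mathbf u=\frac{4(E\nabla^\perp O-O\nabla^\perp E)}{E^2+O^2},\qquad p=\frac{8\big(E^2O^2-|E\nabla O-O\nabla E|^2\big)}{(E^2+O^2)^2}.$$

Put both over the denominator $Z=(E+O)(E^2+O^2)^2$. Every product of five functions $e_S$ occurs in $Z$ with a positive coefficient, and the numerators are linear combinations of these products. So $(\mathbf u,p)$ is a linear splat.

Its frequencies have the form $\sum_jm_j(\cos\theta_j,\sin\theta_j)$ with integers $0\le m_j\le5$. There are at most $6^J$ of them. ∎

## B. Limitations and future work

The constant in Corollary 1 comes from compactness, and we do not know its rate of decay in $N$. Our results do not conflict with accurate approximation as $N$ grows. The general construction in A.9 uses opacities, although example (4) needs none. Theorem 2 covers steady planar flow, and we have not classified unsteady or three-dimensional Euler splats.
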